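# THE EXACT CONVERGENCE CONDITION AND ITERATION BOUNDS OF A POTENTIAL REDUCTION METHOD FOR TENSOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang proved that, for a strong $P$ tensor, a potential reduction method for the tensor complementarity problem generates a bounded sequence whose accumulation points are solutions. We determine all tensors for which this holds for every vector $q$ and every admissible initial point. They are the $R_0$ tensors that define a $P_0$ function on the nonnegative orthant. For every other tensor, there is a nonempty open set of data on which the method, run without its stopping test, is well defined but has no solution among its accumulation points.

Within the class, the whole sequence converges R-linearly for almost every $q$. If $q$ and the initial potential are bounded, the method with tolerance $\epsilon$ stops within $O(\epsilon^{1-2(n+s)})$ iterations, where $n$ is the dimension and $s$ is the parameter of the potential. For each $n\ge3$, one strong $P$ tensor requires $\Omega(\epsilon^{2-2n})$ iterations when $q$, the initial point and the centering parameters are suitably chosen in terms of $\epsilon$.

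## 1. Introduction

The tensor complementarity problem (TCP) replaces the matrix of a linear complementarity problem by a tensor. It models, among other things, noncooperative games with several players [6]. Its solvability is understood for many classes of tensors [7, 15]. For instance, solutions exist for positive definite tensors [4], and the solution is unique for strong $P$ tensors [2] and for strong strictly semi-positive tensors [11].

On the algorithmic side, Zhang, Chen and Zhao [19] introduced a potential reduction method and proved its convergence for diagonalizable positive definite tensors. Liu and Wang [12, Theorem 3.6] extended the result to strong $P$ tensors, and asked how the condition could be weakened further. Their theorem gives no rate. The method belongs to the family studied by Wang, Monteiro and Pang [18].

Other methods are known to work under other conditions. Continuation and regularization methods apply to $P_0$ functions under boundedness assumptions [9, 16], and Han [5] obtained a bounded continuation trajectory for strictly semi-positive tensors. For linear problems, interior point methods have iteration bounds in terms of the handicap of the matrix [10, 13]. It is also known that Newton methods with a line search can stall away from the solution set [3, 17].

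In this paper, we answer the question of Liu and Wang without changing the method. Call a tensor *strong semi-positive* if it defines a $P_0$ function on the nonnegative orthant. We prove three results.

1. The conclusion of [12, Theorem 3.6] holds for all $q$ and all admissible initial points if and only if the tensor is a strong semi-positive $R_0$ tensor. For every other tensor it fails on a nonempty open set of data, however the centering parameters are chosen.
2. On this whole class, the method has an iteration bound with an explicit exponent that does not depend on the order of the tensor. No uniqueness, strict complementarity or nonsingularity at a solution is assumed. For almost every $q$, the whole sequence converges R-linearly.
3. For $n\ge3$ and the tolerances used in [12], the exponent in this bound cannot be lowered by more than one, even for strong $P$ tensors. This is a worst case over the data and the centering parameters.

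The qualitative sufficiency in the first result is to be expected from [9, 18]. Indeed, the argument in [12] rests on just these two properties of a strong $P$ tensor. The contributions here are the necessity and the quantitative results.

Section 2 collects the definitions. Section 3 contains the convergence theorem, its converse, the lower bound and a comparison of classes of tensors. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, let $e$ be the vector of ones, and let $e_j$ be the $j$-th unit vector. The product $x\circ y$, the quotient $x/y$ and inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For a real tensor $\mathcal A=(a_{i_1\dots i_m})\in\mathbb R^{[m,n]}$ of order $m\ge2$ and dimension $n$, put

$$F_i(x)=(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad J(x)=F'(x),\qquad \mathcal Ax^m=x^\top F(x).$$

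Given $q\in\mathbb R^n$, the problem TCP$(\mathcal A,q)$ asks for $x$ with

$$x\ge0,\qquad y=F(x)+q\ge0,\qquad x^\top y=0.$$

We also call the pair $(x,y)$ a solution.

**Definition 2.1.** A map $G$ is a **$P_0$ function** on a set $K\subseteq\mathbb R^n$ if, for any distinct $x,x'\in K$, there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(G_i(x)-G_i(x'))\ge0$. It is a **$P$ function** if the last inequality can always be made strict. A **$P_0$ matrix** is a square matrix with nonnegative principal minors.

**Definition 2.2.** The tensor $\mathcal A$ is called

(i) a **strong $P$ tensor** [2] if $F$ is a $P$ function on $\mathbb R^n$;

(ii) **strong strictly semi-positive** [11] if $F$ is a $P$ function on $\mathbb R^n_+$;

(iii) **strong semi-positive** if $F$ is a $P_0$ function on $\mathbb R^n_+$;

(iv) an **$R_0$ tensor** [15] if $x=0$ is the only solution of TCP$(\mathcal A,0)$.

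**Theorem 2.3.** [14] *A continuously differentiable map on an open rectangle is a $P_0$ function if and only if its Jacobian is a $P_0$ matrix at every point.*

It follows that $\mathcal A$ is strong semi-positive if and only if $J(x)$ is a $P_0$ matrix for all $x>0$. To pass from the open to the closed orthant, compare $x+\tau e$ with $x'+\tau e$ and let $\tau\downarrow0$.

If $N$ is a $P_0$ matrix and $d>0$, expansion along the diagonal gives

$$\det(N+\operatorname{diag}(d))=\sum_{I\subseteq[n]}\det N_{II}\prod_{i\notin I}d_i\ \ge\ \prod_{i=1}^n d_i. \tag{1}$$

## 3. Main results

### 3.1. The potential reduction method and its rate of convergence

For $z=(x,y)\in\mathbb R^{2n}_{++}$, write

$$w=x\circ y,\qquad \mu=\frac{e^\top w}{n},\qquad r=y-F(x)-q,\qquad H(z)=(w,r).$$

The merit function, the potential and the admissible set are

$$f(z)=e^\top w+\|r\|^2,\qquad \phi(z)=(n+s)\ln f(z)-\sum_{i=1}^n\ln w_i,\qquad \Omega=\{z>0:\|r\|_\infty<\delta\}.$$

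In [12], the width $\delta$ equals the stopping tolerance $\epsilon$. We allow any $\delta\in(0,\infty]$. Since $\prod_iw_i\le f^n$, we have

$$f(z)\le\exp(\phi(z)/s). \tag{2}$$

**Algorithm 3.1.** (The potential reduction method [12, 19])

**Step 0.** Fix the parameters $s,\sigma>0$ and $\alpha,\bar\beta,\rho\in(0,1)$. Take $z^0\in\Omega$ and set $k=0$.

**Step 1.** Pick $\beta=\beta_k\in[0,\bar\beta]$. At $z=z^k$, compute $\Delta z=(\Delta x,\Delta y)$ from

$$y\circ\Delta x+x\circ\Delta y=\beta\mu e-w,\qquad \Delta y-J(x)\Delta x=-r. \tag{3}$$

**Step 2.** Let $\theta_k$ be the largest $\theta\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ such that

$$z+\theta\Delta z\in\Omega,\qquad \phi(z+\theta\Delta z)-\phi(z)\le-\alpha\theta(1-\beta)s. \tag{4}$$

Set $z^{k+1}=z^k+\theta_k\Delta z$.

**Step 3.** Stop if $f(z^{k+1})<\epsilon$. Otherwise increase $k$ by one and go to Step 1.

The second stopping test in [12] requires some $w_j$ to vanish, so it is never met in exact arithmetic. As in [12, Theorem 3.6], statements about $\{z^k\}$ refer to the infinite sequence obtained by ignoring the stopping test.

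We shall use the quantities

$$\xi=\Delta x/x,\quad \eta=\Delta y/y,\quad d=y/x,\quad b=\beta\mu e/w-e,\quad B(z)=J(x)+\operatorname{diag}(d).$$

Note that $b\ge-e$. System (3) is equivalent to

$$B(z)\Delta x=y\circ b+r,\qquad \xi+\eta=b. \tag{5}$$

A superscript $+$ denotes a value at $z^+=z+\theta\Delta z$. With $E=F(x+\theta\Delta x)-F(x)-\theta J(x)\Delta x$, we have

$$w_i^+=w_i(1+\theta b_i+\theta^2\xi_i\eta_i),\qquad r^+=(1-\theta)r-E. \tag{6}$$

We begin with a criterion for a step to be accepted. It holds for any tensor.

**Lemma 3.1.** *Let $z\in\Omega$, let $\Delta z$ solve (3), and put $c_0=\frac{(1-\alpha)(1-\bar\beta)s}{5(n+s)}$. A number $\theta\in(0,\frac12]$ satisfies (4) provided that, for all $i\in[n]$,*

$$\theta\min\{|\xi_i|,|\eta_i|\}<1,\qquad \theta|\xi_i\eta_i|\le c_0(1+\theta b_i),\qquad \|E\|\le c_0\theta\min\{\delta,\sqrt f\}.$$

*In particular, all sufficiently small $\theta>0$ satisfy (4).*

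*Proof.* Let $\hat w=(1-\theta)w+\theta\beta\mu e>0$ and $\gamma=1-\theta(1-\beta)\ge\frac12$. By (6), $|w_i^+/\hat w_i-1|\le c_0\theta\le\frac12$, so $w^+>0$. One of $x_i^+,y_i^+$ is positive by the first condition, and hence both are. Also $\|r^+\|_\infty<\delta$ by (6). Thus $z^+\in\Omega$.

By convexity, $\|r^+\|^2\le(1-\theta)\|r\|^2+\|E\|^2/\theta\le\gamma\|r\|^2+c_0\theta f$. Since $e^\top\hat w=\gamma e^\top w$, we get

$$f^+\le\gamma(1+3c_0\theta)f.$$

The geometric mean is concave and homogeneous, and that of $w$ is at most $\mu$. Hence $\prod_i\hat w_i\ge\gamma^n\prod_iw_i$, and

$$\sum_i\ln w_i^+\ge\sum_i\ln w_i+n\ln\gamma-2nc_0\theta.$$

Therefore $\phi^+-\phi\le s\ln\gamma+5(n+s)c_0\theta\le-\alpha\theta(1-\beta)s$. The last assertion follows from $E=O(\theta^2)$. $\square$

**Theorem 3.2.** *Let $\mathcal A$ be a strong semi-positive $R_0$ tensor. For every $q$, every $z^0\in\Omega$ and every choice of $\{\beta_k\}$, Algorithm 3.1 is well defined and has the following properties.*

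*(i) The sequence $\{z^k\}$ is bounded, $f(z^k)\to0$, and every accumulation point solves TCP$(\mathcal A,q)$.*

*(ii) If $\|q\|\le L$, $\phi(z^0)\le L$ and $0<\epsilon\le\min\{1,\delta\}$, then*

$$\#\{k:f(z^k)\ge\epsilon\}\le C\exp(2\phi(z^0))\,\frac{\min\{\delta,\sqrt\epsilon\}}{\epsilon^{2(n+s)}}, \tag{7}$$

*where $C$ depends only on $\mathcal A$, $L$ and the parameters in Step 0. For $\delta=\epsilon$, the bound is $C\exp(2\phi(z^0))\,\epsilon^{1-2(n+s)}$.*

*(iii) If $q$ lies outside a null set that depends only on $\mathcal A$, then $\{z^k\}$ converges to a solution $z^*$, and*

$$\|z^k-z^*\|=O\big(\exp(-\alpha\theta_*(1-\bar\beta)k/2)\big),$$

*where $\theta_*$ is the largest trial stepsize not exceeding $\frac12$. The implied constant may depend on the run.*

*Proof.* By (1), $B(z)$ is nonsingular for all $z>0$. Together with Lemma 3.1, this shows that the algorithm is well defined. In the proof of (i) and (ii), $c$ and $C$ denote positive constants with the dependence stated in (ii).

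(i) and (ii). By (2), $f(z^k)\le\exp(L/s)$. So the iterates lie in a set of the form

$$\{z\ge0:\ x^\top y\le C,\ \|y-F(x)\|\le C\}.$$

This set is bounded, by the normalization argument of [12]. Indeed, if $\|x\|\to\infty$ in it and $x/\|x\|\to u$, then $y/\|x\|^{m-1}\to F(u)$. Thus $u$ is a nonzero solution of TCP$(\mathcal A,0)$, which is impossible.

At an iterate, put $X=\operatorname{diag}(x)$, $P=\prod_iw_i$ and $t=\min\{\delta,\sqrt f\}\le C$. By (5),

$$(\operatorname{diag}(w)+XJ(x)X)\,\xi=\beta\mu e-w+x\circ r.$$

The matrix has bounded entries, and its determinant is at least $P$ by (1). Since $\|r\|\le\sqrt n\,t$, Cramer's rule gives $\|\xi\|\le C(f+t)/P$. Moreover, $\max\{1,|b_i|\}\le f/w_i\le f^n/P\le Cf/P$. Consequently

$$\max\{1,\|\xi\|,\|\eta\|\}\le\Lambda:=C(f+t)/P.$$

If $\theta\Lambda\le\frac12$, then $\|E\|\le C\theta^2\Lambda^2$. So Lemma 3.1 applies to every $\theta\le ct/\Lambda^2$. As $t/\Lambda^2$ is bounded, backtracking gives $\theta_k\ge ct/\Lambda^2$ with a smaller $c$.

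Now suppose that $f=f(z^k)\ge\epsilon$. Then $t\ge\epsilon$, and

$$\frac{t f^{2(n+s)}}{(f+t)^2}\ge\frac14\min\Big\{tf^{2(n+s)-2},\frac{f^{2(n+s)}}{t}\Big\}\ge\frac a4,\qquad a:=\frac{\epsilon^{2(n+s)}}{\min\{\delta,\sqrt\epsilon\}}.$$

Since $P=f^{n+s}\exp(-\phi)$, this shows that $a\exp(-2\phi(z^k))\le Ct/\Lambda^2$, which is bounded. By (4), for a small enough $c$,

$$\phi(z^k)-\phi(z^{k+1})\ge v:=ca\exp(-2\phi(z^k)),\qquad v\le\tfrac12.$$

Using $\exp(-2v)\le1-v$, we obtain

$$\exp(2\phi(z^{k+1}))\le\exp(2\phi(z^k))-ca.$$

The positive sequence $\exp(2\phi(z^k))$ also decreases at all other iterations, so (7) follows. Since $\epsilon$ can be arbitrarily small, $f(z^k)\to0$, and (i) follows.

(iii) For $I\subseteq[n]$, define $G_I(u)=y-F(x)$, where $x=(u_I,0)$ and $y=(0,u_{I^c})$. Exclude the critical values of all the maps $G_I$ and their images of the coordinate hyperplanes. By Sard's theorem, the excluded set is null.

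For any remaining $q$, let $z^*$ be an accumulation point and let $I$ be the support of $x^*$. Since $G_I(x^*+y^*)=q$, we have $x^*+y^*>0$, and $J(x^*)_{II}$ is nonsingular. Hence $H'(z^*)$ is nonsingular.

As in [9], $H$ is injective on $\mathbb R^{2n}_{++}$. Indeed, if $H(z)=H(z')$, then

$$(x_i-x_i')(F_i(x)-F_i(x'))=(x_i-x_i')(y_i-y_i')<0\quad\text{whenever }x_i\ne x_i',$$

which forces $z=z'$.

For large $k$, the inverse function theorem gives a point $\hat z^k$ with $H(\hat z^k)=H(z^k)$ and $\|\hat z^k-z^*\|=O(\|H(z^k)\|)$. This point is positive, because $w^k>0$ and $x^*+y^*>0$. Thus $\hat z^k=z^k$. It follows that both $z^k-z^*$ and $\Delta z^k$ are $O(\sqrt{f(z^k)})$.

Strict complementarity now gives $\chi_i:=\min\{|\xi_i|,|\eta_i|\}\to0$. For $\theta=\theta_*$, we have $1+\theta b_i\ge\max\{\frac12,\theta|b_i|\}$. Hence

$$\theta|\xi_i\eta_i|\le\theta\chi_i(\chi_i+|b_i|)=o(1)(1+\theta b_i),\qquad \|E\|=O(f)=o(\sqrt f).$$

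By Lemma 3.1, $\theta_k\ge\theta_*$ for all large $k$. The rate follows from (2) and (4). $\square$

### 3.2. Necessity of the condition

If $J(x)$ is not a $P_0$ matrix, the Newton matrix is singular for some $y>0$ (see [10, Lemma 4.1]). This does not yet show that the method fails from typical initial points, since the iterates could miss the singular set or jump across it. We shall show that part of this set traps them. The first tool bounds the accepted steps from above.

**Lemma 3.3.** *Let $\Delta z$ solve (3), and suppose that $\theta>0$, $z^+>0$ and $\phi^+\le\phi$. Then $\theta|\xi_i|\le1+\theta|b_i|$ for all $i$, and*

$$\theta^2\|\xi\|^2\le2\theta\|b\|_1+\theta^2\|b\|^2+\frac{2(n+s)}{f^+}\Big(2\theta f+\theta^2\sum_iw_i(2\xi_i^2+b_i^2)+2\|r\|\|E\|\Big). \tag{8}$$

*Proof.* The first assertion follows from $1+\theta\xi_i>0$ and $1+\theta(b_i-\xi_i)>0$. Next, use $\ln u\le u-1$, (6) and $\xi_i\eta_i=b_i\xi_i-\xi_i^2\le(b_i^2-\xi_i^2)/2$. They give

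$$0\le\phi-\phi^+\le(n+s)\frac{f-f^+}{f^+}+\theta\|b\|_1+\frac{\theta^2}{2}\big(\|b\|^2-\|\xi\|^2\big).$$

Finally, $-\xi_i\eta_i\le2\xi_i^2+b_i^2$, and

$$e^\top(w-w^+)=\theta(1-\beta)e^\top w-\theta^2\sum_iw_i\xi_i\eta_i,\qquad \|r\|^2-\|r^+\|^2\le2\theta\|r\|^2+2r^\top E.$$

So $f-f^+$ is at most the expression in the large parentheses in (8). $\square$

Let $g(z)=\det B(z)$. We call $z>0$ a **fold point** if $B(z)$ has rank $n-1$ and

$$\nabla g(z)^\top(h,-d\circ h)\ne0,$$

where $h$ spans the kernel of $B(z)$. When the rank is $n-1$ and $\ell$ spans the left kernel, the adjugate $\operatorname{adj}B(z)$ is a nonzero multiple of $h\ell^\top$. By Jacobi's formula, the displayed condition is then equivalent to

$$\kappa:=\ell^\top\big(F''(x)[h,h]-2\,d\circ h\circ h/x\big)\ne0. \tag{9}$$

**Lemma 3.4.** *If $\mathcal A$ is not strong semi-positive, then a fold point exists.*

*Proof.* Choose $I$ of least cardinality such that $\det J(\hat x)_{II}<0$ for some $\hat x>0$.

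*Case 1: $I=[n]$.* In this case we use only that $F$ is a polynomial map. By (1), all proper principal minors of $B(z)$ are positive for $z>0$. The set $\Sigma=\{z>0:g(z)=0\}$ is nonempty, since $g(\hat x,\tau\hat x)$ changes sign as $\tau$ runs over $(0,\infty)$. It is a smooth hypersurface, since $\partial g/\partial y_1>0$. On $\Sigma$, the matrix $B$ has rank $n-1$ and its adjugate has a positive diagonal. So $h$ and $\ell$ have no zero entries.

Take $q=0$ in the definition of $H$. On $\Sigma$, the kernel of $H'$ is spanned by $(h,-d\circ h)$, and its left kernel by $(\ell/x,-\ell)$.

Suppose that there is no fold point. Then the kernel is everywhere tangent to $\Sigma$, so $H|_\Sigma$ has constant rank $2n-2$. By the constant rank theorem, a nonempty open piece $\Sigma'$ of $\Sigma$ is mapped submersively onto a manifold $V$ of dimension $2n-2$. The fibers are arcs tangent to the kernel. Since $h_1\ne0$, they can be parametrized by $t=x_1$.

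Consider the fiber over $(w,r)\in V$, and normalize $a=\ell/x$ by $a_1=1$. The vectors

$$\big(a(t),\,-a(t)\circ x(t)\big)$$

all lie in the normal space of $V$ at $(w,r)$, which has dimension two. Their entries in positions $1$ and $n+1$ are $1$ and $-t$. Projection onto these two entries is therefore an isomorphism of the normal space onto $\mathbb R^2$, and the whole vector is affine in $t$. Thus each $x_i(t)$ is a quotient of affine functions. It is nonconstant, because $x_i'(t)=h_i/h_1\ne0$. So it has exactly one zero and one pole $\pi_i$ in $\mathbb R\cup\{\infty\}$, and $\pi_1=\infty$.

The equations

$$x_i(t)\big(F_i(x(t))+r_i\big)=w_i>0$$

are identities between rational functions. As $F_i$ is a polynomial, the zero of $x_i$ must be a pole of some $x_j$. In particular, $\pi_j=0$ for some $j\ne1$. If $n=1$, this is already a contradiction.

If $n\ge2$, at most $n-2$ poles remain free. Each of $x_2,\dots,x_n$ is determined by its pole, its zero (which is one of the other poles), and one scale factor. So the curves $x(\cdot)$ belong to finitely many families, each depending rationally on at most $(n-2)+(n-1)$ real parameters. The curve also determines $y$, because $Bh=0$ gives

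$$y=-x\circ\big(J(x)x'\big)/x'.$$

Counting $t$ as one more parameter, we find that $\Sigma'$ is covered by the images of finitely many rational maps in at most $2n-2$ variables. This is impossible, since $\dim\Sigma'=2n-1$.

*Case 2: $K=[n]\setminus I\neq\emptyset$.* Apply Case 1 to the polynomial map $x_I\mapsto F_I(x_I,\hat x_K)$. We obtain $x_I,d_I>0$ and null vectors $h_I,\ell_I$ for which the quantity (9) has a value $\kappa_I\ne0$.

Set $x_K=\hat x_K$ and $d_j=1/\tau$ for $j\in K$, with $\tau>0$ small. The Schur complement of $B_{KK}$ in $B$ is $B_{II}+O(\tau)$. For a fixed $i\in I$, its determinant is affine in $d_i$, with a slope that tends to a positive number. A change of $d_i$ by $O(\tau)$ therefore makes the rank of $B$ equal to $n-1$.

The null vectors of $B$ can be chosen so that their $I$-parts tend to $h_I,\ell_I$ and their $K$-parts are $O(\tau)$. In particular, $\ell_jd_jh_j^2=O(\tau^2)$ for $j\in K$. Hence $\kappa\to\kappa_I$, and $(x,d\circ x)$ is a fold point for small $\tau$. $\square$

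**Theorem 3.5.** *Suppose that $\mathcal A$ is not strong semi-positive. Fix $\delta\in(0,\infty]$ and the parameters in Step 0. Then there is a nonempty open set of pairs $(q,z^0)$, with $z^0\in\Omega$, on which the following holds. For every choice of $\{\beta_k\}$, Algorithm 3.1 is well defined and $\{z^k\}$ converges to a point whose $x$-part does not solve TCP$(\mathcal A,q)$.*

*Proof.* Let $\bar z$ be a fold point. Put $\bar v=(h,-\bar d\circ h)$, with the sign of $h$ chosen so that $\nabla g(\bar z)^\top\bar v<0$. After multiplying $h$ by a positive number, we can choose $\bar q$ with

$$0<\|\bar q\|_\infty<\delta,\qquad -\operatorname{adj}B(\bar z)\,\bar q=h.$$

We use homogeneity to move the fold point towards the origin. For $0<\lambda\le1$ and $\nu=\lambda^{m-1}$, write $z=(\lambda\hat x,\nu\hat y)$, and scale $\Delta z$ in the same way. The vectors $b$ and $\xi$ are unchanged by this scaling, and $r=\nu(\hat y-F(\hat x))-q$. For $\hat z$ near $\bar z$, the vector $b$ is bounded and (5) becomes

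$$\nu B(\hat z)\Delta\hat x=-q+O(\nu),\qquad \Delta\hat y=\hat y\circ b-\hat d\circ\Delta\hat x.$$

Thus the direction is uniquely defined when $g(\hat z)>0$. For such points, uniformly in $\beta$,

$$v=(v_x,v_y):=\nu g(\hat z)\Delta\hat z\longrightarrow\bar v\qquad\text{as }(\hat z,q,\lambda)\to(\bar z,\bar q,0).$$

We can therefore fix a closed ball $U\subset\mathbb R^{2n}_{++}$ with center $\bar z$ and radius $3R$, a closed ball $Q\subset\{q:0<\|q\|_\infty<\delta\}$ with center $\bar q$, and $c>0$, such that

$$\nabla g(u)^\top v\le-c\|v\|,\qquad \|v_x\|\ge c\|v\|\ge c^2 \tag{10}$$

whenever $u,\hat z\in U$, $g(\hat z)>0$, $q\in Q$ and $\lambda$ is small. For small $\lambda$, the corresponding points $z$ lie in $\Omega$.

Take one step from such a point. The line search ends by Lemma 3.1. Below, $C$ is independent of $\hat z$, $q$, $\beta$ and small $\lambda$. By Lemma 3.3 and $\theta\le\sigma$, we have $\theta\|\xi\|\le C$, so $\hat z^+$ is bounded. Both $r$ and $r^+$ then equal $-q+O(\nu)$, and $f,f^+$ lie between two positive constants. Moreover, $w=O(\lambda^m)$ and $\|E\|\le C\nu\theta^2\|\xi\|^2$. Hence (8) gives

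$$\theta^2\|\xi\|^2\le C\theta+C\nu\theta^2\|\xi\|^2.$$

For small $\lambda$, it follows that $\theta\|\xi\|^2\le C$. By (10),

$$\|\hat z^+-\hat z\|\le C\theta\|\xi\|\le\frac{C}{\|\xi\|}\le C\nu\,g(\hat z).$$

Fix $\lambda$ so small that the right side is at most $R$ and at most $g(\hat z)/(2\max_U\|\nabla g\|)$. Require also that $\nu F(\hat x)+q\ne0$ on $U\times Q$. If $\|\hat z-\bar z\|\le2R$, the step stays in $U$, and the mean value theorem and (10) yield

$$\tfrac12g(\hat z)\le g(\hat z^+)\le g(\hat z)-c\|\hat z^+-\hat z\|. \tag{11}$$

Now take $q$ in the interior of $Q$, and take $\hat z^0$ with $\|\hat z^0-\bar z\|<R$ and $0<g(\hat z^0)<cR$. These conditions define an open set, which is nonempty because $g(\bar z)=0$ and $\nabla g(\bar z)\ne0$. By induction from (11), all $g(\hat z^k)$ are positive and

$$\sum_k\|\hat z^{k+1}-\hat z^k\|\le g(\hat z^0)/c<R.$$

So $\{\hat z^k\}$ converges to a point of $U$. At the limit, $x>0$ and $F(x)+q\ne0$. Hence $x$ is not a solution. $\square$

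We can now state the exact convergence condition.

**Theorem 3.6.** *Fix $\delta\in(0,\infty]$ and the parameters in Step 0. For $\mathcal A\in\mathbb R^{[m,n]}$, the following are equivalent.*

*(a) $\mathcal A$ is a strong semi-positive $R_0$ tensor.*

*(b) For every $q$, every $z^0\in\Omega$ and every choice of $\{\beta_k\}$, Algorithm 3.1 generates a bounded sequence whose accumulation points all solve TCP$(\mathcal A,q)$.*

*(c) For a dense subset of the pairs $(q,z^0)$ with $z^0\in\Omega$, some choice of $\{\beta_k\}$ generates a sequence that has a solution as an accumulation point.*

*Proof.* Theorem 3.2 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). By Theorem 3.5, $\mathcal A$ is strong semi-positive.

For the $R_0$ property, we use the argument of Huang, Suo and Wang [8, Theorem 3.1], which extends a result of Aganagić and Cottle [1]. Suppose that $u\ne0$ solves TCP$(\mathcal A,0)$, and let $I$ be its support. Take $q$ with $q_I<0$ and $q_{I^c}>0$, and suppose that $x$ solves TCP$(\mathcal A,q)$. For large $\tau$:

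- if $i\in I$, then $\tau u_i-x_i>0$ and $F_i(\tau u)-F_i(x)\le q_i<0$;
- if $i\notin I$ and $x_i>0$, then $\tau u_i-x_i<0$ and $F_i(\tau u)-F_i(x)\ge q_i>0$.

This contradicts the $P_0$ property. So the problem has no solution for any such $q$, although the algorithm is well defined by (1) and Lemma 3.1. The corresponding pairs $(q,z^0)$ with $z^0\in\Omega$ form an open set. It is nonempty, as one sees by taking $q$ and $z^0$ small. This contradicts (c). $\square$

**Remark 1.** Theorems 3.5 and 3.6 concern the infinite sequence. The vectors $q$ constructed in Theorem 3.5 satisfy $\|q\|_\infty<\delta$. Along those runs, $f$ stays above a positive constant, so sufficiently small tolerances are never met. A tolerance that is large compared with $\delta^2$ may still accept the iterates as approximate solutions.

### 3.3. A lower bound on the number of iterations

The exponent in (7) grows like $2n$. We show that this growth is real, even under the hypothesis of [12]. For $n\ge3$, define $\mathcal A\in\mathbb R^{[4,n]}$ by

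$$F_1(x)=(x_1-x_2)^3,\qquad F_i(x)=(x_i-x_1)^3+x_{i-1}^3\quad(2\le i\le n). \tag{12}$$

This is a strong $P$ tensor. To see it, let $h=x-x'\ne0$. We need an index $i$ with $h_i(F_i(x)-F_i(x'))>0$. If $h_1=0$, take the first $i$ with $h_i\ne0$. Otherwise we may assume $h_1>0$, and we take $i=1$ if $h_1>h_2$, and $i=2$ if $h_2\ge h_1$.

**Theorem 3.7.** *Let $n\ge3$, let $\mathcal A$ be given by (12), and fix the parameters in Step 0. There are constants $M>2$ and $c>0$ such that the following holds for all sufficiently small $\epsilon>0$ and all $\delta\in(0,\infty]$. Put*

$$x^0=e,\qquad y^0=\epsilon\big(e+(M-1)e_j\big),\qquad q=y^0-F(e).$$

*(i) If $j=1$, then for every choice of $\{\beta_k\}$, we have $f(z^k)\ge\epsilon$ for all $k\le c\,\epsilon^{2-n}$.*

*(ii) If $j=2$, then for a suitable choice of $\beta_k\in(0,\bar\beta)$, we have $f(z^k)\ge\epsilon$ for all $k\le c\,\epsilon^{2-2n}$.*

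*Proof.* The constant $C$ and the constants in $O(\cdot)$ and $\asymp$ may depend on $n$, $M$ and the parameters. They do not depend on $\epsilon$, $\delta$ or $c$. Put $\Lambda=\epsilon^{1-n}$, and consider the region

$$\mathcal R=\{z:\ \|x-e\|_\infty\le\epsilon,\ \ \|w-w^0\|_\infty\le\epsilon/2,\ \ \|r\|\le\epsilon/8\}.$$

It contains $z^0$. On $\mathcal R$, we have $\epsilon\le f=O(\epsilon)$, $d_i\asymp\epsilon$ and $b=O(1)$. It suffices to show that the iterates stay in $\mathcal R$ for the stated number of steps.

Let $M$ be large. In case (i), $\mu\le w_1/2$ on $\mathcal R$, so $b_1\le-\frac12$ for every $\beta$. In case (ii), we use only the values $\beta=w_1/(2\mu)$ and $\beta=2w_1/\mu$. Both are at most $6n/M<\bar\beta$, and they give $b_1=-\frac12$ and $b_1=1$. In either case, $p=y\circ b+r$ is $O(\epsilon)$, and $p_1$ has the sign of $b_1$ and satisfies $|p_1|\asymp\epsilon$.

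*The direction.* Put $a_i=3(x_i-x_1)^2=O(\epsilon^2)$. Then (5) reads

$$(d_1+a_2)\Delta x_1-a_2\Delta x_2=p_1,$$
$$(d_i+a_i)\Delta x_i=p_i+a_i\Delta x_1-3x_{i-1}^2\Delta x_{i-1}\qquad(2\le i\le n).$$

The first two equations give

$$\Delta x_1=\frac{(d_2+a_2)p_1+a_2p_2}{d_1d_2+a_2(d_1+d_2+3x_1^2)}.$$

So $|\Delta x_1|\asymp1$, and by induction on $i$,

$$|\Delta x_i|\asymp\epsilon^{1-i},\qquad \operatorname{sign}\Delta x_i=(-1)^{i-1}\operatorname{sign}b_1. \tag{13}$$

In particular, $\|\xi\|\asymp\Lambda$, and $\xi_i=O(\epsilon\Lambda)$ for $i<n$.

*The stepsize.* Let $\theta$ be the accepted stepsize. The first assertion of Lemma 3.3 gives $\theta=O(1/\Lambda)$, and then $\theta\|\xi\|_\infty\le2$ for small $\epsilon$. Hence $\|E\|\le C_n\theta^2\|\xi\|^2$, where $C_n$ depends only on $n$.

Since $j<n$, (6) gives $w_j^+=(1+o(1))w_j$, so $f^+\ge M\epsilon/2$. For the same reason, $\sum_iw_i\xi_i^2\le2\epsilon\|\xi\|^2$ for small $\epsilon$. Now (8) yields

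$$\theta^2\|\xi\|^2\le C\theta+\frac{(n+s)(16+C_n)}{M}\,\theta^2\|\xi\|^2.$$

Fix $M$ so that, in addition, $M\ge2(n+s)(16+C_n)$. Then $\theta=O(\Lambda^{-2})$.

Thus $x_n$ changes by $O(1/\Lambda)$ in one step, and the other coordinates of $x$ change by $O(\epsilon/\Lambda)$. The variable $x_n$ enters $F$ only through $(x_n-x_1)^3$, whose second derivatives are $O(\epsilon)$ along the step. So $E=O(\epsilon\Lambda^{-2})$, and (6) gives

$$\|x^+-x\|\le C/\Lambda,\qquad \|w^+-w\|+\|r^+-r\|\le C\epsilon/\Lambda^2. \tag{14}$$

*Staying in $\mathcal R$.* Suppose that $z^0,\dots,z^{k-1}\in\mathcal R$ and $k\le c\Lambda^2$. By (14) and $1/\Lambda\le\epsilon^2$,

$$\|w^k-w^0\|+\|r^k\|\le Cc\,\epsilon,\qquad \|x^k-e\|_\infty\le2\epsilon.$$

Hence $\|y^k-y^0\|\le Cc\,\epsilon+O(\epsilon^2)$. For $2\le i\le n$, the definition of $r$ gives

$$(x^k_{i-1})^3-1=y_i^k-y_i^0-r_i^k-(x_i^k-x_1^k)^3.$$

Choose $c$ small, and then $\epsilon$ small. Then $z^k$ satisfies all the conditions defining $\mathcal R$, except possibly $|x_n^k-1|\le\epsilon$.

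In case (i), (14) gives $|x_n^k-1|\le Ck/\Lambda\le\epsilon$ as long as $k\le c\,\epsilon\Lambda=c\,\epsilon^{2-n}$, provided that $Cc\le1$.

In case (ii), (13) lets us choose $\beta$ at each step so that $(x_n-1)\Delta x_n\le0$. Then (14) gives $|x_n^k-1|\le C/\Lambda\le\epsilon$ at every step. So the iterates stay in $\mathcal R$ for all $k\le c\Lambda^2=c\,\epsilon^{2-2n}$. $\square$

**Remark 2.** These initial points are strictly feasible, the vectors $q$ are bounded, and $\exp(\phi(z^0))$ is a constant multiple of $\epsilon^s$. For $\delta=\epsilon$, the right side of (7) is therefore of order $\epsilon^{1-2n}$, while Theorem 3.7(ii) requires $c\,\epsilon^{2-2n}$ iterations. So the power of $1/\epsilon$ in (7) cannot be lowered by more than one. By part (i), no rule for choosing $\beta_k$ makes the exponent independent of $n$.

### 3.4. Relationship with other classes of tensors

Every strong $P$ tensor is strong strictly semi-positive. Every strong strictly semi-positive tensor is strong semi-positive, and comparing $x$ with $0$ shows that it is an $R_0$ tensor. Thus Theorem 3.2 contains the convergence theorems of [12] and [19]. For symmetric tensors, the exact condition takes a simple form.

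**Theorem 3.8.** *A symmetric tensor $\mathcal A$ satisfies the conditions of Theorem 3.6 if and only if $\mathcal Ax^m$ is convex on $\mathbb R^n_+$ and positive on $\mathbb R^n_+\setminus\{0\}$.*

*Proof.* The gradient and Hessian of $\mathcal Ax^m$ are $mF(x)$ and $mJ(x)$. A symmetric matrix is $P_0$ exactly when it is positive semidefinite. So $\mathcal A$ is strong semi-positive exactly when $\mathcal Ax^m$ is convex on $\mathbb R^n_+$.

In that case, $\mathcal Ax^m=x^\top J(x)x/(m-1)\ge0$ on $\mathbb R^n_+$. Each zero of $\mathcal Ax^m$ in $\mathbb R^n_+$ is then a minimizer, and hence solves TCP$(\mathcal A,0)$. Conversely, each solution of TCP$(\mathcal A,0)$ is such a zero. $\square$

## 4. Examples

The first two examples satisfy the exact condition and are not strong $P$ tensors. The last two violate it, although their problems are solvable for every $q$.

**Example 4.1.** For any $m\ge2$, let $F(x)=(x_2^{m-1},\ x_2^{m-1}-x_1^{m-1})^\top$. For $x>0$, the Jacobian has a nonnegative diagonal and a positive determinant. A solution of TCP$(\mathcal A,0)$ has $x_2\ge x_1$ and $x_1x_2=0$. So $x_1=0$, and then $x_2^m=0$. Hence Theorem 3.2 applies. Since $F_1(e_1)=0$, the map $F$ is not a $P$ function even on $\mathbb R^2_+$.

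**Example 4.2.** Let $n\ge2$, and let all entries of $\mathcal A$ equal one. Then $\mathcal Ax^m=(e^\top x)^m$, and Theorem 3.8 applies. For $q=-e$, the solution set is the whole unit simplex. The bound (7) holds although no solution is isolated.

**Example 4.3.** Let $\mathcal A$ be the symmetric positive definite tensor with $\mathcal Ax^4=x_1^4+8x_1^2x_2^2+x_2^4$. Then

$$J(e)=\begin{pmatrix}7&8\\8&7\end{pmatrix}$$

has a negative determinant, so Theorem 3.5 applies. Thus diagonalizability cannot simply be dropped from the hypothesis of [19].

**Example 4.4.** Let $F(x)=\big((x_1+x_2)^2,\ x_2^2-x_1x_2-x_1^2\big)^\top$. This tensor comes from [11], and its TCP has a unique solution for every $q$ (see [5, Example 3.4]). However, $\partial F_2/\partial x_2=-1$ at $x=(3,1)^\top$. By Theorem 3.5, unique solvability for all $q$ does not ensure convergence of the method.

## 5. Conclusion

The potential reduction method of [12, 19] converges for all data, in the sense of Theorem 3.6, exactly when the tensor is a strong semi-positive $R_0$ tensor. The class does not grow if convergence is required only for a dense set of data. On this class, the method converges R-linearly for almost every $q$. For $n\ge3$, fixed $s$, and bounded $q$ and initial potential, its worst-case iteration count is $\epsilon^{-2n+O(1)}$, where the worst case includes the tensor and the centering parameters.

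Two questions remain open. One is to close the gap of one power of $\epsilon$ in Remark 2. The other is to find the worst-case exponent when $\beta_k$ is constant.
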